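# How Far Can Multiple Outcomes Improve the Synthetic Control Method? Sharp Limits for Convex Measures of Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Ben-Michael and Feller (2023) show that fitting a synthetic control to the average of $K$ outcomes lowers the bound on bias from imperfect fit to order $1/\sqrt K$. We ask whether another objective can do better. We consider all simplex weights that minimize a convex function of the pre-treatment gaps, where the function is fixed in advance and is judged by its least favorable minimizer. Under their assumptions, their rates are worst-case optimal in this class in the numbers of periods, outcomes and donors. For Gaussian panels with i.i.d. periods we obtain exact results. Every large-sample limit of such weights is also a limit of weighted least squares. If the factors share one covariance across outcomes, and the errors share another, then for every configuration of loadings least squares on a single index has the smallest attainable bias. For exchangeable outcomes whose factors are more correlated than their errors, that index is the simple average.

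*Key words:* synthetic control method, linear factor model, convex loss, lower bounds

*JEL classification codes:* C13, C21, C23

## 1 Introduction

The synthetic control method (SCM) chooses donor weights by minimizing a measure of pre-treatment imbalance (Abadie, Diamond and Hainmueller, 2010). With $T_0$ periods and $K$ outcomes, the gaps between the treated unit and its synthetic control form a $T_0\times K$ array, and there are many ways to measure its size. Sun, Ben-Michael and Feller (2023), henceforth SBF, show that the choice matters. Their bound on the bias due to imperfect fit is of order one when the outcomes are concatenated, and of order $1/\sqrt K$ when they are averaged. Neither bound vanishes as the panel lengthens.

It is natural to look for a better measure. SBF propose mixing their two objectives, and they leave open whether an index from principal components or reduced rank regression would improve on the average. One could also use absolute or maximal gaps, a matrix norm of the array, or a filter across periods. Each of these, once its tuning is fixed, is a convex function of the gaps.

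In this paper, we determine what this whole class can achieve for weights in the simplex. The convex function need not be smooth, symmetric, or additive over periods, and it may change with $T_0$. There are three main results.

First, in any nondegenerate Gaussian panel with i.i.d. periods, the possible limits of the weights are exactly those of weighted least squares (Theorem 1).

Second, we specialize to a Gaussian factor model in which the factors share one covariance across outcomes and the errors share another. We find the smallest attainable bias *for each configuration of loadings* (Theorem 2). Least squares on one index attains it, and the index does not depend on the loadings. No convex measure does better, even one designed with knowledge of the loadings. Neither does any index estimated from the data.

Third, we return to the bounded, deterministic factors of SBF and prove finite-sample lower bounds with explicit constants (Theorem 3). They match each of the SBF rates, and they continue to hold if any symmetric convex penalty is placed on the weights.

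The obstacle is convexity rather than a lack of information. A classical non-convex correction can remove the limiting bias with only two outcomes (Section 4.3).

**Related literature.** The closest results concern squared error. Ferman and Pinto (2021) show that single-outcome SCM converges to ridge-penalized weights and so remains biased, and Hirshberg (2021) develops this ridge interpretation in high dimensions. Theorems 1 and 2 extend the Ferman–Pinto conclusion from particular objectives to every convex one, and identify the least shrinkage that multiple outcomes allow. Tian, Lee and Panchenko (2023) bound the bias of concatenated weights given perfect fit. SBF and Sun, Ben-Michael and Feller (2024) allow imperfect fit. These three papers give upper bounds only. Ferman (2021) obtains vanishing bias when the oracle weights spread over many donors, and Shi et al. (2021) and Fry (2023) obtain it with instruments.

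Barriers for whole classes of convex procedures are known in classification (Long and Servedio, 2010), penalized regression (Celentano and Montanari, 2022), and heteroskedastic regression (Compton and Schramm, 2026). We know of no such result for attenuation bias under an arbitrary convex function of all the residuals. Our main tools are classical: a Gaussian dilation inequality going back to Landau and Shepp (1970), and the centroid inequality of Grünbaum (1960).

## 2 Preliminaries

We use the notation of SBF. Unit $1$ is treated in period $T=T_0+1$, and there are $N_0\ge2$ donors. Weights lie in the simplex $\mathcal C=\{\gamma\ge0:\sum_i\gamma_i=1\}$, where sums over $i$ run over donors. Write $u$ for the uniform weights and $\|\cdot\|$ for the Euclidean norm.

Let $Y_i\in\mathbb R^{T_0\times K}$ hold the pre-treatment outcomes of unit $i$. The array of gaps is
$$R(\gamma)=Y_1-\sum_i\gamma_iY_i .$$
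Subtracting each outcome's pre-treatment mean gives $\dot R(\gamma)$, whose period-$t$ vector is $\dot R_t(\gamma)\in\mathbb R^K$.

**Definition 1 (Convex measure of imbalance).** A convex measure of imbalance is a convex function $f:\mathbb R^{T_0\times K}\to\mathbb R$ that does not depend on the data. Its weights are
$$\hat\Gamma(f)=\arg\min_{\gamma\in\mathcal C}f(\dot R(\gamma)).$$

The SBF upper bounds apply to every minimizer. Accordingly, our lower bounds assert that *some* minimizer has large bias. This distinction disappears when the minimizer is unique. Some such convention is needed, since $f\equiv0$ is convex.

The leading examples are the quadratic measures
$$q_H(\gamma)^2=\frac1{T_0}\sum_{t=1}^{T_0}\dot R_t(\gamma)'H\dot R_t(\gamma),\qquad H\succeq0 .$$
The concatenated objective $q^{cat}$ has $H=I/K$, and the averaged objective $q^{avg}$ has $H=\mathbf 1\mathbf 1'/K^2$. An index with coefficients $w$ has $H=ww'$. The scale of $H$ does not affect the weights, so we let $\mathcal H=\{H\succeq0:\operatorname{tr}H=1\}$.

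In the linear factor model
$$Y_{itk}(0)=\alpha_{ik}+\beta_{tk}+\phi_i\cdot\mu_{tk}+\varepsilon_{itk},\qquad \phi_i,\mu_{tk}\in\mathbb R^r,\tag{1}$$
the bias for outcome $k$ is $\mathrm{Bias}(\gamma)=(\phi_1-\sum_i\gamma_i\phi_i)\cdot\mu_{Tk}$. We also use
$$b(\gamma)=\Big\|\phi_1-\sum_i\gamma_i\phi_i\Big\|,$$
which is the largest bias over post-treatment factors of unit length. With one factor, $|\mathrm{Bias}(\gamma)|=|\mu_{Tk}|\,b(\gamma)$. *Oracle weights* are any $\gamma^*\in\mathcal C$ with $b(\gamma^*)=0$.

## 3 Convex Measures of Imbalance: Attainable Weights

Throughout, limits are taken as $T_0\to\infty$ with $N_0$ and $K$ fixed.

### 3.1 Reduction to weighted least squares

We begin without any factor structure.

**Assumption 1.** For $t\le T_0$, $Y_{itk}=\alpha_{ik}+\beta_{tk}+X_{itk}$. The arrays $(X_{itk})_{i,k}$ are i.i.d. over $t$ and centered Gaussian, with a positive definite covariance matrix.

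This allows outcome-specific factors, unequal variances, and errors that are correlated across units and outcomes. Let $X_{it}\in\mathbb R^K$ collect the outcomes, and define
$$\Sigma(\gamma)=\operatorname{Cov}\Big(X_{1t}-\sum_i\gamma_iX_{it}\Big),\qquad \gamma_H=\arg\min_{\gamma\in\mathcal C}\operatorname{tr}\{H\Sigma(\gamma)\}.$$
The minimizer is unique for each $H\in\mathcal H$. Call $\gamma\in\mathcal C$ *attainable* if some sequence of convex measures $f_{T_0}$ satisfies $\sup_{\hat\gamma\in\hat\Gamma(f_{T_0})}\|\hat\gamma-\gamma\|\to_p0$.

**Theorem 1 (Attainable weights).** *Under Assumption 1, the attainable weights are exactly $\mathcal G=\{\gamma_H:H\in\mathcal H\}$. More precisely:*

*(a) The minimizers $\hat\gamma_H$ of $q_H$ satisfy $\sup_{H\in\mathcal H}\|\hat\gamma_H-\gamma_H\|\to_p0$.*

*(b) For each $\gamma\in\mathcal C\setminus\mathcal G$ there are $\delta,p>0$ such that, for every $T_0$ and every convex measure $f$,*
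$$P\big(\|\hat\gamma-\gamma\|>\delta\text{ for some }\hat\gamma\in\hat\Gamma(f)\big)\ge p .$$

Part (a) is a routine law of large numbers. For a fixed smooth loss $\sum_t\ell(\dot R_t)$, the form of $\mathcal G$ is suggested by Gaussian integration by parts, with $H$ the expected Hessian of $\ell$. A general $f$, however, has no limiting objective to differentiate.

The proof of part (b) avoids limits altogether. If $\gamma\notin\mathcal G$, then some change of weights reduces the variance of the gap in every direction. We show that such a change lowers any convex function of the gaps, at least weakly, with a probability that does not deteriorate with the dimension $T_0K$.

### 3.2 Interpretation for linear factor models

Under a shared factor structure, $\mathcal G$ is a curve.

**Assumption 2.** Model (1) holds. For $t\le T_0$, the $K$-vector of values of each of the $r$ factors is $N(0,\Omega)$, and the $K$-vector of errors of unit $i$ is $N(0,\sigma_i^2\Psi)$. These vectors are independent across periods, factors and units. Finally, $\Omega\ne0$, $\Psi\succ0$, and all $\sigma_i>0$.

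This implies Assumption 1 and places no restriction on the loadings. With $s(\gamma)^2=\sigma_1^2+\sum_i\sigma_i^2\gamma_i^2$, we have
$$\Sigma(\gamma)=b(\gamma)^2\,\Omega+s(\gamma)^2\,\Psi .\tag{2}$$
For $\omega\ge0$ define
$$Q_\omega(\gamma)=\omega\,b(\gamma)^2+s(\gamma)^2,\qquad\gamma(\omega)=\arg\min_{\gamma\in\mathcal C}Q_\omega(\gamma).$$
These are the Ferman–Pinto limiting weights at signal-to-noise ratio $\omega$.

Let $\underline\kappa$ and $\kappa$ be the smallest and largest eigenvalues of $\Psi^{-1}\Omega$. By (2), $\gamma_H=\gamma(\omega)$ with $\omega=\operatorname{tr}(H\Omega)/\operatorname{tr}(H\Psi)$. This ratio ranges over $[\underline\kappa,\kappa]$, so
$$\mathcal G=\{\gamma(\omega):\underline\kappa\le\omega\le\kappa\}.\tag{3}$$
When the weights converge, the choice of a convex measure therefore affects their limit through a single number.

## 4 Convex Measures of Imbalance: Bias

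### 4.1 Main result: The smallest attainable bias

Theorem 1 does not yet bound the bias. Many weight vectors balance the loadings, so the bias could vanish even though the weights never converge. The next result covers that possibility.

**Theorem 2 (One index is optimal).** *Suppose Assumption 2 holds, and let $b^\star=b(\gamma(\kappa))$.*

*(a) For each $0\le b'<b^\star$ there is $p>0$ such that, for every $T_0$ and every convex measure $f$,*
$$P\big(b(\hat\gamma)>b'\text{ for some }\hat\gamma\in\hat\Gamma(f)\big)\ge p .$$

*(b) If $w$ maximizes $w'\Omega w/w'\Psi w$, then least squares on the index $w$ satisfies $b(\hat\gamma)\to_pb^\star$.*

*(c) If $\hat H\in\mathcal H$ depends on the data in any way, then $P(b(\hat\gamma_{\hat H})>b')\to1$ for each $b'<b^\star$.*

*(d) We have $b^\star>0$ unless the inverse-variance weights $\gamma_i\propto\sigma_i^{-2}$ are oracle weights.*

Thus $b^\star$ is the infimum of the constants that can bound $b(\hat\gamma)$ with probability tending to one. In part (a), $p$ depends on the model and on $b'$, while $f$ may be tailored to the true loadings and covariances. Part (c) covers estimated standardization, estimated signs, and principal component and reduced rank indices. It also covers the SBF combined objective $\nu q^{avg}+(1-\nu)q^{cat}$ with any data-driven $\nu\in[0,1]$; see Appendix B.

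**Example 1 (Exchangeable outcomes).** Let $K\ge2$, $\Omega=(1-\theta)I+\theta\mathbf 1\mathbf 1'$ and $\Psi=(1-\psi)I+\psi\mathbf 1\mathbf 1'$, with $\theta\in[0,1]$ and $\psi\in[0,1)$. Concatenation has $\omega=1$. If $\theta>\psi$, the optimal index is the simple average, and
$$\kappa=\frac{1+(K-1)\theta}{1+(K-1)\psi}.$$
The SBF combined weights then reach every $\gamma(\omega)$ with $\omega\in[1,\kappa]$. Their frontier is therefore complete: any attainable limit off the frontier is at least as biased as concatenation. If also $\psi>0$, then $\kappa\le\theta/\psi$ however many outcomes are added.

If instead $\theta<\psi$, the average has the *largest* bias among attainable limits, and the difference between two outcomes is an optimal index.

In this example the worst case over loadings has a closed form. The lower bound then holds exactly at every $T_0$, with a numerical probability.

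**Proposition 1 (Sharp constant).** *Suppose Assumption 2 holds with all $\sigma_i=\sigma$, and let $0<\rho\le\sqrt{1-1/N_0}$.*

*(a) If there are oracle weights with $\|\gamma^*-u\|\le\rho$, then $b^\star\le\sigma\rho/(2\sqrt\kappa)$.*

*(b) Suppose $\Psi^{-1}\Omega$ has at most two distinct eigenvalues. There are loadings that admit oracle weights with $\|\gamma^*-u\|=\rho$ and for which, for every $T_0$ and every convex measure $f$,*
$$P\Big(b(\hat\gamma)\ge\frac{\sigma\rho}{2\sqrt\kappa}\text{ for some }\hat\gamma\in\hat\Gamma(f)\Big)\ge\frac14 .$$

For repeated measurements with independent errors, $\kappa=K$. The SBF term $4(1+\|\gamma^*\|)\sigma/\sqrt K$ can then be replaced in long panels by $\|\gamma^*-u\|\,\sigma/(2\sqrt K)$. No convex measure permits a constant below $1/2$.

### 4.2 Finite-sample bias bounds

Gaussian factors are unbounded, whereas SBF condition on bounded factors. We now work inside their assumptions.

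Let $\mathcal P^{cat}$ contain the models (1) with one deterministic factor, i.i.d. $N(0,\sigma^2)$ errors, oracle weights in $\mathcal C$, and
$$|\mu_{tk}|\le2,\qquad\frac1{T_0}\sum_{t\le T_0}\mu_{tk}^2\ge\frac12\quad\text{for all }t,k .$$
We impose the SBF normalization that $\beta_{tk}$ and $\mu_{tk}$ sum to zero over all $T$ periods, and that $\phi_i$ sums to zero over all units. Let $\mathcal P^{avg}\subset\mathcal P^{cat}$ be the models of repeated measurements, in which $\mu_{tk}$ does not depend on $k$. This is the most favorable setting for pooling outcomes.

We also allow a *symmetric penalty*: a continuous convex function $h$ on $\mathcal C$ that does not depend on the data and is invariant to relabeling donors. Examples are zero, ridge, negative entropy, and the largest weight.

**Theorem 3 (The SBF rates are optimal among convex measures).** *Let $N_0,T_0\ge2$ and $K\ge1$. Fix a convex measure $f$ and a symmetric penalty $h$. For each line below, there is a model in the stated class under which, with probability at least $1/44$, some minimizer $\hat\gamma$ of $f(\dot R(\gamma))+h(\gamma)$ over $\mathcal C$ satisfies*
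$$\mathcal P^{avg}:\qquad|\mathrm{Bias}(\hat\gamma)|\ge\frac\sigma{14}\left[\frac1{\sqrt K}+\sqrt{\frac{\log N_0}{T_0K}}\right],$$
$$\mathcal P^{cat}:\qquad|\mathrm{Bias}(\hat\gamma)|\ge\frac\sigma{14}\left[\;1\;+\sqrt{\frac{\log N_0}{T_0K}}\right].$$

Theorem 1 of SBF supplies matching upper bounds, as Table 1 records. Their proof for concatenated weights uses only the eigenvalue condition on the concatenated factors, so it applies throughout $\mathcal P^{cat}$.

| Setting | Imperfect fit | Overfitting | Attained by |
|---|---|---|---|
| One outcome | $1$ | $\sqrt{\log N_0/T_0}$ | separate weights |
| $\mathcal P^{cat}$ | $1$ | $\sqrt{\log N_0/(T_0K)}$ | concatenated weights |
| $\mathcal P^{avg}$ | $1/\sqrt K$ | $\sqrt{\log N_0/(T_0K)}$ | average weights |

*Table 1: Best worst-case bias over all convex measures of imbalance, up to constant multiples of $\sigma$.*

The overfitting terms follow from a standard testing argument and hold for any simplex weights. The new content is the imperfect-fit terms, which persist for every $T_0$. The second row also shows that shared loadings alone cannot reduce this rate. Some co-movement of the factors across outcomes is needed.

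### 4.3 Implications for empirical practice

**Choose the index rather than the loss.** Under Assumption 2, all attainable reduction in limiting bias is delivered by the index with the highest signal-to-noise ratio. Among exchangeable outcomes, averaging is appropriate when factors co-move more than errors do.

**Weigh bias against variance.** Our results rank bias only. If the post-treatment period has the same distribution as earlier periods, the limiting mean squared error for outcome $k$ is $\Sigma_{kk}(\gamma)$. The limit of the separate weights minimizes this quantity.

**To remove the remaining bias, leave the class.** Take Example 1 with $\psi=0$ and $\theta>0$. Uniformly over $\mathcal C$,
$$K\,q^{avg}(\gamma)^2-q^{cat}(\gamma)^2\to_p(K-1)\,\theta\,b(\gamma)^2 .$$
If oracle weights exist, minimizing this non-convex objective gives $b(\hat\gamma)\to_p0$ for any $K\ge2$. The idea is not new. It keeps only products of distinct measurements, in the spirit of jackknife instrumental variables (Angrist, Imbens and Krueger, 1999) and corrected least squares (Loh and Wainwright, 2012). It relies on errors being uncorrelated across outcomes.

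## 5 Conclusion

Among convex measures of imbalance, the SBF bias rates cannot be improved in the worst case. In the Gaussian factor model of Assumption 2, more is true: least squares on one index has the smallest attainable bias for every configuration of loadings.

Two questions remain open. Our exact results use Gaussian factors, and for bounded factors we determine the rate but not the constant. In addition, we allow quadratic measures to depend on the data freely, but require general convex measures to be fixed in advance. Some restriction is necessary, since an objective built from instruments is convex given the instruments. It would be useful to know how much dependence on the data the lower bounds can tolerate.

# Appendix

## A Auxiliary lemmas and proofs

We identify arrays with vectors in $\mathbb R^n$, where $n=T_0K$. De-meaning removes $\alpha_{ik}$, and weights that sum to one remove $\beta_{tk}$. Since de-meaning is linear, composing it with $f$ gives another convex function. In proving lower bounds we may therefore drop the fixed effects and study $f(R(\gamma))$ for an arbitrary convex $f$.

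Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. We use two published inequalities.

* **Gaussian isoperimetry** (Borell, 1975). If a Borel set has standard Gaussian measure at least $\Phi(z)$, then its open $\epsilon$-neighborhood has measure at least $\Phi(z+\epsilon)$.
* **Grünbaum's inequality**, in log-concave form (Lovász and Vempala, 2007). Under a log-concave density on $\mathbb R^n$, every closed half-space containing the mean has probability at least $1/e$.

### A.1 Comparing convex functions of Gaussian vectors

**Lemma 1 (Dimension-free comparison).** *For each $J\ge1$ and $\lambda\in(0,1)$ there is $p(J,\lambda)>0$ with the following property. Let $Z_0,\dots,Z_J$ be centered Gaussian vectors in $\mathbb R^n$, with any joint distribution. Suppose $\operatorname{Cov}Z_0\succ0$ and $\operatorname{Cov}Z_j\preceq\lambda^2\operatorname{Cov}Z_0$ for $j\ge1$. Then every convex $f:\mathbb R^n\to\mathbb R$ satisfies*
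$$P\Big(\max_{j\ge1}f(Z_j)\le f(Z_0)\Big)\ge p(J,\lambda).$$

*Proof.* After a linear change of variables, $Z_0$ is standard. Fix $z>0$. Let $\tau$ be the smallest number with $P(f(Z_0)\le\tau)\ge\Phi(z)$, so that $P(f(Z_0)\ge\tau)\ge\bar\Phi(z)$. Let $B=\{f\le\tau\}$, a closed convex set.

The set $B$ contains the open ball of radius $z$ about the origin. Otherwise, separating a point of that ball from $B$ would place $B$ in a half-space of measure less than $\Phi(z)$. By convexity, $\lambda^{-1}B=B+(\lambda^{-1}-1)B$. This set contains the open $(\lambda^{-1}-1)z$-neighborhood of $B$. Isoperimetry gives the Landau–Shepp bound
$$P(\lambda Z_0\notin B)\le\bar\Phi(z/\lambda).$$

Let $G_j$ be independent of $Z_j$ and centered Gaussian with covariance $\lambda^2I-\operatorname{Cov}Z_j$. Both $Z_j+G_j$ and $Z_j-G_j$ have the law of $\lambda Z_0$. If both lie in $B$, so does $Z_j$. Hence $P(Z_j\notin B)\le2\bar\Phi(z/\lambda)$, and
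$$P\Big(\max_{j\ge1}f(Z_j)\le\tau\le f(Z_0)\Big)\ge\bar\Phi(z)-2J\,\bar\Phi(z/\lambda).$$
The right side is positive for large $z$, because $\bar\Phi(z/\lambda)/\bar\Phi(z)\to0$. ∎

### A.2 Excluding a set of weights

Under Assumption 1, $\Sigma$ is quadratic in the weights:
$$\Sigma(\gamma+\zeta)=\Sigma(\gamma)+D\Sigma(\gamma)[\zeta]+\operatorname{Cov}\Big(\sum_i\zeta_iX_{it}\Big),\tag{4}$$
where $D\Sigma(\gamma)[\zeta]$ is linear in $\zeta$. Let $\lambda_0>0$ be the smallest eigenvalue of the covariance matrix in Assumption 1. The last term of (4) is $\succeq\lambda_0\|\zeta\|^2I$, and $\Sigma(\gamma)\succeq\lambda_0I$.

**Lemma 2 (Exclusion).** *Suppose Assumption 1 holds. Let $\gamma^\circ\in\mathcal C$, and let $A\subset\mathcal C$ be a polytope such that $D\Sigma(\gamma^\circ)[\gamma-\gamma^\circ]\succ0$ for every $\gamma\in A$. Then there is $p>0$ such that $P(\hat\Gamma(f)\not\subset A)\ge p$ for every $T_0$ and every convex $f$.*

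*Proof.* We may assume $A$ is nonempty. The hypothesis implies $\gamma^\circ\notin A$. For $\gamma\in A$ and $\epsilon>0$, put $\tilde\gamma=\gamma^\circ-\epsilon(\gamma-\gamma^\circ)$. This vector sums to one, and it need not lie in $\mathcal C$.

Let $\gamma^1,\dots,\gamma^J$ be the vertices of $A$. By (4), we can fix $\epsilon$ so small that $\Sigma(\tilde\gamma^j)\prec\Sigma(\gamma^\circ)$ for every $j$. Then $\Sigma(\tilde\gamma^j)\preceq\lambda^2\Sigma(\gamma^\circ)$ for some $\lambda<1$. None of these choices depends on $T_0$ or $f$.

The covariance of $R(\gamma)$ is $I_{T_0}\otimes\Sigma(\gamma)$. By Lemma 1, with probability at least $p(J,\lambda)$,
$$f(R(\tilde\gamma^j))\le f(R(\gamma^\circ))\quad\text{for all }j .$$
On this event, convexity gives $f(R(\tilde\gamma))\le f(R(\gamma^\circ))$ for all $\gamma\in A$. Since $\gamma^\circ=(\tilde\gamma+\epsilon\gamma)/(1+\epsilon)$, convexity then forces $f(R(\gamma))\ge f(R(\gamma^\circ))$ for all $\gamma\in A$. So if any minimizer lies in $A$, then $\gamma^\circ$ is also a minimizer. ∎

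### A.3 Reduction to one dimension

Fix a donor $j$, and let $e_j$ put all weight on it. Set $d=\|e_j-u\|=\sqrt{1-1/N_0}$ and $v=(e_j-u)/d$.

Consider pre-treatment arrays $Y_i=\phi_i\mu+\varepsilon_i\in\mathbb R^n$. The $\varepsilon_i$ are independent standard Gaussian vectors, and $\mu$ is a random vector independent of them. For $a>0$ and $0<x_0<\rho\le d$, let the donor loadings be the entries of $av$, and let $\phi_1=a\rho$. Then $\gamma^*=u+\rho v\in\mathcal C$ are oracle weights. Define
$$b_0=a(\rho-x_0),\qquad s_0^2=1+\frac1{N_0}+x_0^2,\qquad c=\frac{x_0}{s_0^2}.$$

**Lemma 3 (One-dimensional reduction).** *In this model, let $f$ be convex. Suppose that $h=0$, or that $h$ is a symmetric penalty and $x_0\ge d/2$. There exist $S\sim N(0,s_0^2I)$, a centered Gaussian vector $W$, and a random convex function $F:\mathbb R^n\to\mathbb R$, with $\mu,S,W,F$ mutually independent, such that the following holds. Put*
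$$y=b_0\mu+S,\qquad \Delta=a\mu-cS+W,$$
*and let $g$ be the subgradient of $F$ at $y$ of smallest norm. If $\langle g,\Delta\rangle\le0$, then some minimizer of $f(R(\gamma))+h(\gamma)$ over $\mathcal C$ has $b(\hat\gamma)\ge b_0$.*

*Proof.* Write each $\gamma\in\mathcal C$ as $u+xv+z$ with $z$ orthogonal to $u$ and $v$. Then $z_j=0$, $\gamma_j=1/N_0+xd$, and $b(\gamma)=a|\rho-x|$.

Let $E$ be the $n\times N_0$ matrix of donor errors. Put
$$S=\varepsilon_1-Eu-x_0Ev,\qquad W=Ev+cS .$$
Then $S\sim N(0,s_0^2I)$ and $\operatorname{Cov}(W,S)=(-x_0+cs_0^2)I=0$. Both vectors are independent of the restriction of $E$ to $\{u,v\}^\perp$. Since $\Delta=a\mu+Ev$,
$$R(\gamma)=y-(x-x_0)\Delta-Ez .$$

Let $\mathcal Z=\{z\perp u,v:\ u+x_0v+z\in\mathcal C\}$, a compact convex set containing zero. Define
$$F(\cdot)=\min_{z\in\mathcal Z}\big\{f(\,\cdot-Ez)+h(u+x_0v+z)\big\}.$$
This function is finite, convex, and independent of $(\mu,S,W)$. The value $F(y)$ is the minimum of the objective over weights with $x=x_0$.

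Take $\gamma=u+xv+z\in\mathcal C$ with $x\ge x_0$, and let $\gamma^-=u+x_0v+z$. We obtain $\gamma^-$ from $\gamma$ by transferring weight from donor $j$ to each other donor in turn, and $\gamma^-_j>0$. Hence $z\in\mathcal Z$.

If $x_0\ge d/2$, donor $j$ keeps weight above $1/2$ during these transfers. Each transfer then replaces the weight vector by a convex combination of itself and a copy with two entries swapped. So $h(\gamma^-)\le h(\gamma)$ in either case of the lemma. Therefore
$$f(R(\gamma))+h(\gamma)\ge F\big(y-(x-x_0)\Delta\big)\ge F(y)-(x-x_0)\langle g,\Delta\rangle .$$
If $\langle g,\Delta\rangle\le0$, no weights with $x\ge x_0$ improve on $F(y)$. Some minimizer then has $x\le x_0$, and so $b(\hat\gamma)\ge b_0$. ∎

## B Proofs of main results

**Proof of Theorem 1.** (a) By the law of large numbers for the sample covariance of $(X_{itk})_{i,k}$,
$$\epsilon_{T_0}=\sup_{H\in\mathcal H,\,\gamma\in\mathcal C}\big|q_H(\gamma)^2-\operatorname{tr}\{H\Sigma(\gamma)\}\big|\to_p0 .$$
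By (4) and the first-order condition for $\gamma_H$,
$$\lambda_0\|\hat\gamma_H-\gamma_H\|^2\le\operatorname{tr}\{H\Sigma(\hat\gamma_H)\}-\operatorname{tr}\{H\Sigma(\gamma_H)\}\le2\epsilon_{T_0}.$$

(b) Fix $\gamma\notin\mathcal G$. For every $H\in\mathcal H$,
$$\min_{\xi\in\mathcal C}\operatorname{tr}\{H(\Sigma(\xi)-\Sigma(\gamma))\}<0 .$$
The left side is continuous in $H$, so its maximum over the compact set $\mathcal H$ is negative. The trace is linear in $H$ and convex in $\xi$. By the minimax theorem, a single $\xi\in\mathcal C$ makes it negative for every $H$. That is, $\Sigma(\xi)\prec\Sigma(\gamma)$. By (4), $D\Sigma(\gamma)[\gamma-\xi]\succ0$.

Let $\gamma^\circ=\gamma+\epsilon(\xi-\gamma)\in\mathcal C$. For small $\epsilon>0$, continuity gives
$$D\Sigma(\gamma^\circ)[\gamma-\gamma^\circ]=\epsilon\,D\Sigma(\gamma^\circ)[\gamma-\xi]\succ0 .$$
For small $\delta>0$, the hypothesis of Lemma 2 therefore holds on the polytope $A=\{\gamma'\in\mathcal C:\|\gamma'-\gamma\|_\infty\le\delta\}$. Every point of $\mathcal C\setminus A$ is farther than $\delta$ from $\gamma$, so Lemma 2 completes the proof. ∎

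**Proof of Theorem 2.** The map $\omega\mapsto\gamma(\omega)$ is continuous, since $Q_\omega(\gamma)$ is jointly continuous and has a unique minimizer on the compact set $\mathcal C$. Adding the optimality inequalities at two values of $\omega$ shows that $b(\gamma(\omega))$ is nonincreasing.

(a) Choose $\kappa'>\kappa$ such that $\gamma^\circ=\gamma(\kappa')$ still has $b(\gamma^\circ)>b'$. For $\gamma\in\mathcal C$, define the affine functions
$$x(\gamma)=\nabla b^2(\gamma^\circ)\cdot(\gamma-\gamma^\circ),\qquad y(\gamma)=\nabla s^2(\gamma^\circ)\cdot(\gamma-\gamma^\circ).$$
Let $A=\{\gamma\in\mathcal C:x(\gamma)\le b'^2-b(\gamma^\circ)^2\}$. This is a polytope on which $x<0$. By convexity of $b^2$, it contains every $\gamma\in\mathcal C$ with $b(\gamma)\le b'$.

Optimality of $\gamma^\circ$ gives $\kappa'x(\gamma)+y(\gamma)\ge0$ on $\mathcal C$. Using (2) and $\Omega\preceq\kappa\Psi$, we obtain for $\gamma\in A$
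$$D\Sigma(\gamma^\circ)[\gamma-\gamma^\circ]=x(\gamma)\,\Omega+y(\gamma)\,\Psi\succeq|x(\gamma)|\,(\kappa'\Psi-\Omega)\succ0 .$$
By Lemma 2, with probability at least $p$ some minimizer lies outside $A$. That minimizer has $b(\hat\gamma)>b'$.

(b) The matrix $H=ww'/\|w\|^2$ has $\gamma_H=\gamma(\kappa)$. Apply Theorem 1(a).

(c) By (3) and monotonicity, $b(\gamma_H)\ge b^\star$ for every $H$. The claim follows from the uniformity in Theorem 1(a), since $b$ is Lipschitz.

(d) If $b^\star=0$, then $\nabla b^2$ vanishes at $\gamma(\kappa)$. The first-order condition then shows that $\gamma(\kappa)$ minimizes $s^2$ on $\mathcal C$, so it equals the inverse-variance weights. ∎

**Details for the combined weights.** With probability tending to one, $q^{avg}$ and $q^{cat}$ are positive throughout $\mathcal C$. A minimizer $\hat\gamma$ of $\nu q^{avg}+(1-\nu)q^{cat}$ then satisfies the first-order condition for $q_{\hat H}^2$, where
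$$\hat H\propto\frac{\nu}{q^{avg}(\hat\gamma)}\frac{\mathbf 1\mathbf 1'}{K^2}+\frac{1-\nu}{q^{cat}(\hat\gamma)}\frac IK .$$
So Theorem 2(c) applies.

In Example 1 with $\theta>\psi$, the combined objective converges uniformly to $\nu c_1\sqrt{Q_\kappa}+(1-\nu)\sqrt{Q_1}$ for a constant $c_1>0$. This limit is strictly convex because all $\sigma_i>0$. For $\omega\in[1,\kappa]$, $Q_\omega$ is a convex combination of $Q_\kappa$ and $Q_1$. We can therefore choose $\nu\in[0,1]$ so that the gradient of the limit at $\gamma(\omega)$ is a positive multiple of $\nabla Q_\omega(\gamma(\omega))$. For that $\nu$, the combined weights converge to $\gamma(\omega)$. ∎

**Proof of Proposition 1.** (a) Write $\gamma=\gamma(\kappa)$. The derivative of $Q_\kappa$ at $\gamma$ toward $\gamma^*$ is nonnegative, and $u\cdot(\gamma^*-\gamma)=0$. Hence
$$\kappa\,b(\gamma)^2\le\sigma^2\gamma\cdot(\gamma^*-\gamma)=\sigma^2(\gamma-u)\cdot(\gamma^*-\gamma)\le\frac{\sigma^2}4\|\gamma^*-u\|^2 .$$

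(b) Linear transformations of the gaps preserve convexity of $f$, so we may take $\sigma=1$ and $\Psi=I$. Set all loadings to zero except on one factor. Its array $\mu$ has covariance $\kappa(I-\Pi)+\underline\kappa\,\Pi$ for an orthogonal projection $\Pi$, possibly zero.

Apply Lemma 3 with $h=0$, $a=\kappa^{-1/2}$ and $x_0=\rho/2$. Then $b_0=\rho/(2\sqrt\kappa)$ and $ab_0\kappa=x_0$. The pair $(\Delta,y)$ is Gaussian and independent of $F$, with
$$\operatorname{Cov}(\Delta,y)=ab_0\operatorname{Cov}\mu-x_0I=-x_0(1-\underline\kappa/\kappa)\,\Pi .$$
The covariance of $y$ is a linear combination of $\Pi$ and $I-\Pi$. Consequently $\mathbb E[\Delta\mid y]=-c'\Pi y$ for some $c'\ge0$.

The reflection $y\mapsto y-2\Pi y$ preserves the law of $y$ and is its own inverse. So $F(y-2\Pi y)\le F(y)$ with probability at least $1/2$. On this event the subgradient inequality gives $\langle g,\Pi y\rangle\ge0$, and thus $\langle g,\mathbb E[\Delta\mid y]\rangle\le0$.

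The remainder $\Delta-\mathbb E[\Delta\mid y]$ is symmetric and independent of $(y,F)$. Its inner product with $g$ is nonpositive with conditional probability at least $1/2$. Hence $P(\langle g,\Delta\rangle\le0)\ge1/4$, and Lemma 3 gives the result. ∎

**Proof of Theorem 3.** By rescaling, take $\sigma=1$.

*Step 1: A family of models.* Pair the periods as $(2l-1,2l)$ for $l\le\lfloor T_0/2\rfloor$. For $\mathcal P^{avg}$, a *block* consists of one pair and all outcomes, and has $m=2K$ cells. For $\mathcal P^{cat}$, a block consists of one pair and one outcome, and has $m=2$ cells. For each block $B$, let $\chi_B\in\mathbb R^n$ equal $+1$ on its cells in the first period, $-1$ on its cells in the second, and zero elsewhere. Given signs $\eta_B\in\{\pm1\}$, put $\mu=\sum_B\eta_B\chi_B$.

Given loadings $\phi_i$, let $Y_{itk}(0)=\phi_i\mu_{tk}+\varepsilon_{itk}$, with $\mu_{Tk}=2+2/T_0$. To put this in normalized form, let $\bar\phi$ be the mean loading over all units. Use the factor $\tilde\mu_{tk}=\mu_{tk}-2/T_0$, the loadings $\phi_i-\bar\phi$, and the fixed effects $\alpha_{ik}=2\phi_i/T_0$ and $\beta_{tk}=\bar\phi\,\tilde\mu_{tk}$. Then
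$$\sum_{t\le T}\tilde\mu_{tk}=0,\qquad|\tilde\mu_{tk}|\le2,\qquad\tilde\mu_{Tk}=2,\qquad\frac1{T_0}\sum_{t\le T_0}\tilde\mu_{tk}^2\ge\frac{2\lfloor T_0/2\rfloor}{T_0}\ge\frac12 .$$
So the model lies in the required class whenever oracle weights exist, and $|\mathrm{Bias}(\gamma)|=2b(\gamma)$.

*Step 2: Imperfect fit.* Draw the signs independently and uniformly. Apply Lemma 3 with $\rho=d$ and $x_0=d/2$. Choose $a$ so that
$$\ell:=b_0+\frac ac=s_0\sqrt{\frac2{\pi m}} .$$
Substituting $S=y-b_0\mu$ gives $\Delta=c(\ell\mu-y)+W$. Since $d^2\in[1/2,1)$ and $s_0^2=2-3d^2/4\ge5/4$,
$$b_0=\frac{d^2}{d^2+4s_0^2}\,\ell=\frac{d^2}{8-2d^2}\,\ell\ge\frac\ell{14}\ge\frac1{16\sqrt m}.$$

Condition on $F$, and let $\pi(\tau)=P(F(S)>\tau)$. We claim that
$$P(F(\ell\mu)>\tau)\le e\,\pi(\tau)\quad\text{for every }\tau.\tag{5}$$
To see this, realize the signs as $\eta_B=\operatorname{sign}\langle G,\chi_B\rangle$, where $G$ is an independent copy of $S$. The $\chi_B$ are orthogonal with squared norm $m$, so $\mathbb E[G\mid\eta]=\ell\mu$. Given $\eta$, $G$ is a Gaussian vector restricted to a convex cone, so it has a log-concave density. If $F(\ell\mu)>\tau$, the subgradient inequality shows that $F>\tau$ on a closed half-space containing $\ell\mu$. Grünbaum's inequality then gives $P(F(G)>\tau\mid\eta)\ge1/e$. Averaging over $\eta$ proves (5).

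Now condition on $S$ as well. By convexity, at least one of $F(S+b_0\mu)$ and $F(S-b_0\mu)$ is at least $F(S)$. Since $\mu$ is symmetric, $P(F(y)\ge F(S)\mid S)\ge1/2$. Combining this with (5) at $\tau=F(S)$,
$$P\big(F(\ell\mu)\le F(y)\mid S\big)\ge\Big(\frac12-e\,\pi(F(S))\Big)_+ .$$
The variable $\pi(F(S))$ is stochastically no larger than a uniform variable on $[0,1]$. Therefore
$$P\big(F(\ell\mu)\le F(y)\big)\ge\int_0^1\Big(\frac12-ex\Big)_+dx=\frac1{8e}.$$

On this event, $\langle g,\ell\mu-y\rangle\le0$. The vector $W$ is symmetric and independent of $(\mu,S,F)$, so
$$P(\langle g,\Delta\rangle\le0)\ge\frac1{16e}>\frac1{44}.$$
This probability is an average over sign patterns, so some fixed pattern achieves it. In that model, with probability at least $1/44$, some minimizer has $|\mathrm{Bias}(\hat\gamma)|\ge2b_0\ge1/(8\sqrt m)$. This exceeds $1/(12\sqrt K)$ for $\mathcal P^{avg}$ and $1/12$ for $\mathcal P^{cat}$.

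*Step 3: Overfitting.* Set every sign to $+1$, and let $a^2=\log N_0/(2T_0K)$. Let $P_j$ be the law of the pre-treatment data when the treated unit and donor $j$ have loading $a$ and the other donors have loading zero. Then $e_j$ gives oracle weights. Let $P_0$ be the law when only the treated unit has loading $a$. We have
$$\mathbb E_0\big[(dP_j/dP_0)^2\big]=\exp(a^2\|\mu\|^2)\le\sqrt{N_0}.$$

Take any measurable choice of minimizer $\hat\gamma$. The events $\{\hat\gamma_j>1/2\}$ are disjoint, so one of them has $P_0$-probability at most $1/N_0$. For that $j$, the Cauchy–Schwarz inequality gives $P_j(\hat\gamma_j>1/2)\le N_0^{-1/4}$. Hence, with $P_j$-probability at least $1-2^{-1/4}>1/44$,
$$|\mathrm{Bias}(\hat\gamma)|=2a(1-\hat\gamma_j)\ge\frac1{\sqrt2}\sqrt{\frac{\log N_0}{T_0K}} .$$

*Step 4: Combining the bounds.* Use the model from Step 2 or Step 3, whichever gives the larger bound. For $x,y\ge0$,
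$$\max\Big\{\frac x{12},\frac y{\sqrt2}\Big\}\ge\frac{x+y}{12+\sqrt2}\ge\frac{x+y}{14},$$
which yields both statements. ∎
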